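# A Short Proof of the Capacity Bound for Matcher Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lu and Revesz showed that a Matcher Neural Network storing random $n$-bit patterns corrects $\delta n$ omissions at every storage rate below a function $I_r(\delta)$. This paper proves their theorem by one coin-tossing inequality. For $0\le\delta\le 1/2$, $M$ independent uniform patterns, and at most $\delta n$ omissions chosen without knowledge of the other patterns, the error probability is at most $(M-1)2^{-nI_r(\delta)}$ for every $n$. Their converse, which says that $I_r$ is optimal, is shown to be false for $0<\delta<1/2$ and is corrected. On that range the advantage over Hamming Neural Networks is larger than they stated.

## 1 Introduction

Some sensors and storage devices lose 1's much more often than they create them. The Matcher Neural Network (MNN) of Revesz [8] is an associative memory designed for such omission errors. It discards every stored pattern that lacks a 1 of the input and returns the nearest pattern that remains. The Hamming Neural Network (HNN) returns the nearest pattern without discarding any.

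The main theorem of Lu and Revesz [6, Theorem 3.1] concerns an MNN that stores $M_n$ independent uniform patterns of length $n$. It says that recall from $\delta n$ omissions succeeds with probability tending to 1 if $\limsup \frac1n\log_2 M_n<I_r(\delta)$. Two conditions are implicit there, and neither can be dropped: $\delta\le1/2$, and the omissions do not depend on the other stored patterns. Their proof bounds the error by a double binomial sum, splits the sum by the weight of the pattern, locates the largest term, and applies entropy estimates. It then joins the two cases using a further inequality between rate functions.

The present paper replaces these steps by a single experiment with two biased coins. One coin generates a pattern, and the other generates a competitor from the corrupted pattern. Every pair that could cause an error is produced with probability at least $4^{-n}2^{nI_r(\delta)}$, so there are few such pairs. This proves the full theorem, with a bound that holds for every $n$ and has no polynomial factor.

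Lu and Revesz also state a converse at the rate $I_r(\delta)$ [6, Theorem 3.2]. We cannot give a proof of it, because it is false. For $0<\delta<1/2$ we show that the true threshold is strictly larger. One short argument gives both this threshold and that of HNNs, and it confirms that MNNs have the greater capacity.

Several earlier proofs are close to ours. Shannon [9] bounded the probability of a set by comparing two distributions on it, and the same device gives the textbook bound on the size of a Hamming ball. Lomnitz and Feder [5] gave the shortest proof of the channel coding theorem known to us, using Markov's inequality and the law of large numbers. To reach the theorem of [6] by their route, one must adapt it to omissions that are not memoryless, discard atypical patterns, and compare the resulting rate with $I_r$. Our contribution is to apply Shannon's device to *pairs*, biasing the stored pattern as well as its competitor. The weight of the pattern then drops out, and none of those three steps is needed.

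The corrected threshold is obtained by ordinary random coding, and we claim no novelty for that method. Duffy, Li and Médard [3] use a similar ranking of competitors for additive noise. In related settings, Chou [1] found the exponential capacity of Kanerva's memory, Gripon and Rabbat [4] studied maximum likelihood associative memories, and Polyanskii and Zhang [7] studied codes for worst-case omissions.

Section 2 fixes the model. Section 3 proves the main theorem and states the corrected converse. Section 4 treats groups of bits with different omission rates, and Section 5 makes the comparison with HNNs. Section 6 concludes.

## 2 Basic Definitions

We use the notation of [6]. Let $V_n=\{0,1\}^n$. Logarithms are to base 2, with $0\log0=0$ and $0^0=1$.

**Definition 2.1** For $A,B\in V_n$, the weight $v(A)$ is the number of 1's in $A$, and $h(A,B)$ is the number of positions where $A$ has a 1 and $B$ has a 0. If $h(A,B)=0$, then $B$ *matches* $A$. □

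On input $X$, an MNN returns a stored pattern that matches $X$ and is nearest to $X$ among those that do. Equivalently, it returns a matching pattern of least weight. An HNN returns a stored pattern at least Hamming distance from $X$. Our results hold however ties are broken.

**Definition 2.2** An *omission rule* is a map $f:V_n\to V_n$ such that $A$ matches $f(A)$ for every $A$. It *makes at most $d$ omissions* if $h(A,f(A))\le d$ for every $A$. The stored patterns $X_1,\dots,X_M$ are independent and uniform on $V_n$, the input is $X=f(X_1)$, and $Y$ is the output of the network. The rule may be random, provided that it is independent of the stored patterns. □

The case considered in [6] is $h(A,f(A))=\min(\delta n,v(A))$. When $\delta n$ is not an integer, we round it down in this formula.

**Remark:** The omitted positions may depend on $X_1$ in any way, but not on the other patterns. This is the model used in the calculations of [6], and their theorem requires it. Indeed, take $M=2$ and $1/4<\delta<1/2$. Since $h(X_1,X_2)$ is about $n/4$, an adversary who sees $X_2$ can make it match the input with probability tending to 1. Recall then fails whenever $v(X_2)<v(X_1)$, which has probability tending to $1/2$.

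**Definition 2.3** Let $h_2(p)=-p\log p-(1-p)\log(1-p)$, and put

$$\beta_0=\frac{3+\delta-\sqrt{\delta^2+6\delta+1}}{4},\qquad \beta=\max\{\delta,\beta_0\},\qquad q=\frac{\delta}{1-\beta+\delta}.$$

The *information rates* of [6] are

$$\begin{aligned}
I_h(\delta)&=1-h_2(\delta),\\
I_r(\delta)&=I_h(\beta)+1-(1-\beta+\delta)\,h_2(q),\\
I_a(\delta)&=1+\tfrac{\delta}{2}\log\delta-\tfrac{1+\delta}{2}\log(1+\delta).
\end{aligned}$$

□

## 3 A Capacity Bound for Matcher Neural Networks

Let $0\le\delta\le1/2$ and put $\alpha=(1-\beta)(1-q)>0$. We first unpack Definition 2.3.

The number $\beta_0$ is the smaller root of the concave quadratic $g(b)=b(1-b+\delta)-(1-b)^2$. Since $g(1/2)=\delta/2\ge0$, we have $\beta_0\le\beta\le1/2$ and $g(\beta)\ge0$. Also $\beta-\alpha=g(\beta)/(1-\beta+\delta)$ and $\delta\le1-\beta$. Hence

$$\alpha\le\beta\le\tfrac12,\qquad q\le\tfrac12,\qquad\text{and either }\alpha=\beta\text{ or }\beta=\delta. \tag{1}$$

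Writing out the two entropies in $I_r$, and then using the last part of (1), gives

$$\begin{aligned}
I_r(\delta)&=2+\delta\log q+\beta\log\beta+(1-\beta)\log\alpha\\
&=2+\delta\log(\beta q)+(1-\delta)\log\alpha .
\end{aligned}\tag{2}$$

**Lemma 3.1** Let $0\le\delta\le1/2$, and let $f$ be a fixed rule that makes at most $d=\delta n$ omissions. Call a pair $(A,B)\in V_n\times V_n$ *bad* if $B$ matches $f(A)$ and $v(B)\le v(A)$. Then there are at most $4^n2^{-nI_r(\delta)}$ bad pairs.

**Proof.** Generate $A$ by setting each bit to 1 independently with probability $\beta$. Generate $B$ from $f(A)$ by turning each 0 into a 1 independently with probability $q$.

For a bad pair, write $v(f(A))=u$, $v(A)=u+i$ and $v(B)=u+j$, so that $0\le j\le i\le d$. This pair is generated with probability

$$\beta^{u+i}(1-\beta)^{n-u-i}\;q^{j}(1-q)^{n-u-j}\;\ge\;\beta^{u+d}q^{d}\alpha^{n-u-d}\;\ge\;(\beta q)^d\alpha^{n-d}.$$

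The first inequality raises $i$ and $j$ to $d$ and uses $\beta,q\le1/2$. The second uses $\beta\ge\alpha$. By (2), the right side equals $4^{-n}2^{nI_r(\delta)}$. The probabilities of the bad pairs add up to at most 1, and the lemma follows. □

**Theorem 3.1** Let $0\le\delta\le1/2$. For an MNN in the model of Definition 2.2, for all $n$ and $M$, and for every rule that makes at most $\delta n$ omissions,

$$P(Y\ne X_1)\le(M-1)\,2^{-nI_r(\delta)}.$$

In particular, if $\limsup\frac1n\log M_n<I_r(\delta)$, then for every $\epsilon>0$ there is an $n_0$ such that $P(Y\ne X_1)<\epsilon$ for all $n\ge n_0$ and all such rules.

**Proof.** By conditioning, we may take the rule to be fixed. If $Y\ne X_1$, then $(X_1,X_j)$ is bad for some $j\ge2$. Each of these $M-1$ pairs is uniform on the $4^n$ possible pairs, so Lemma 3.1 and the union bound give the result. □

This completes the proof of Theorem 3.1 of [6]. The range of $\delta$ cannot be enlarged. For $1/2<\delta\le1$ we have $I_r(\delta)=2I_h(\delta)>0$, but $\min(\delta n,v(X_1))$ omissions erase all of $X_1$ with probability tending to 1. Then even $M=2$ gives an error probability tending to $1/2$.

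We turn to the converse. A sequence of rules, one for each $n$, has *level* $\delta$ if $h(X_1,X)/n\to\delta$ in probability. For $\delta<1/2$ the rules of [6] have level $\delta$, because $v(X_1)/n\to1/2$ in probability. A network has *threshold* $T$ if

- $P(Y\ne X_1)\to0$ whenever $\limsup\frac1n\log M_n<T$, and
- $P(Y\ne X_1)\to1$ whenever $\liminf\frac1n\log M_n>T$.

The second condition needs a lower limit in place of the upper limit written in [6], since $M_n$ could equal 1 infinitely often.

**Theorem 3.2** Let $0<\delta<1/2$. In the model of Definition 2.2, under any sequence of rules of level $\delta$, the MNN has threshold $I_a(2\delta)$.

**Proof.** The proof is given in the Appendix. □

The value $I_a(2\delta)$ is the mutual information, for uniform input, of the channel that omits each 1 with probability $2\delta$. The factor 2 appears because the $\delta n$ omissions fall on about $n/2$ ones.

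**Example 3.1** Let $\delta=0.3$. Then $\alpha=\beta=0.4$ and $q=1/3$, so

$$I_r(0.3)=2+\log0.4-0.3\log3\approx0.2026,\qquad I_a(0.6)\approx0.2365.$$

Take $M_n=\lceil2^{0.22n}\rceil$. Theorem 3.2 of [6] asserts that the error probability tends to 1, whereas it tends to 0. □

Theorem 5.2 below shows that the same failure occurs for every $0<\delta<1/2$. The argument in [6] treats the events "$X_j$ beats $X_1$" as independent. They are independent only after conditioning on $X_1$ and $X$. Their unconditional probability is dominated by patterns $X_1$ of weight about $\beta n$, and these are exponentially rare.

## 4 Unequal Omission Rates

Suppose that the bits form two groups of sizes $n_1$ and $n_2$, with $n_i/n\to\lambda_i>0$. Suppose also that group $i$ loses $\lfloor\delta_in_i\rfloor$ of its 1's, or all of them if it has fewer. Let $\bar\delta=\lambda_1\delta_1+\lambda_2\delta_2$.

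**Theorem 4.1** If $0\le\delta_1,\delta_2<1/2$ and $\bar\delta>0$, then under any such omission rules the MNN has threshold $I_a(2\bar\delta)$.

**Proof.** By the law of large numbers in each group, the rules have level $\bar\delta$. Apply Theorem 3.2. □

Thus the threshold depends only on the total omission rate. This corrects the threshold $\lambda_1I_r(\delta_1)+\lambda_2I_r(\delta_2)$ given in Section 4 of [6]. For equal groups with $\delta_1=0$ and $\delta_2=0.3$, that expression is about $0.601$, while the threshold is $I_a(0.3)\approx0.493$.

## 5 Comparison with Hamming Networks

The threshold found in [6] for HNNs is correct, and it follows from the same argument as Theorem 3.2.

**Theorem 5.1** Let $0<\delta<1/2$. In the model of Definition 2.2, under any sequence of rules of level $\delta$, the HNN has threshold $I_h(\delta)$.

**Proof.** The proof is given in the Appendix. □

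To compare the rates, fix $0<\delta<1/2$ and define, for $\mu>\delta$,

$$J(\mu)=1-\mu\,h_2(\delta/\mu)=\max_{0<p<1}\big[\,1+\delta\log p+(\mu-\delta)\log(1-p)\,\big]. \tag{3}$$

The bracket is strictly concave in $p$ and its derivative vanishes at $p=\delta/\mu$, which gives the second equality. The second form shows that $J$ is decreasing. Direct substitution gives

$$I_h(\delta)=J(1),\qquad I_r(\delta)=I_h(\beta)+J(1-\beta+\delta),\qquad I_a(2\delta)=J(\tfrac12+\delta). \tag{4}$$

**Theorem 5.2** For $0<\delta<1/2$,

$$I_h(\delta)<I_r(\delta)<I_a(2\delta).$$

**Proof.** Here $g(1/2)>0$, so $\delta\le\beta<1/2$. Thus $I_h(\beta)>0$ and $J(1-\beta+\delta)\ge J(1)$, and (4) gives the first inequality.

For the second, start from the first line of (2). Use $\alpha\le\beta<1/2$, then $\beta(1-\beta)<1/4$, and finally (3):

$$I_r(\delta)\le2+\delta\log q+\tfrac12\log(\alpha\beta)<1+\delta\log q+\tfrac12\log(1-q)\le J(\tfrac12+\delta).$$

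□

Hence, under rules of level $\delta\in(0,1/2)$, every storage rate strictly between $I_h(\delta)$ and $I_a(2\delta)$ separates the two networks. The error probability of the MNN tends to 0, and that of the HNN tends to 1.

**Remark:** Theorem 5.3 of [6] also states that $I_r(\delta)<2I_h(\delta)$, which we have not needed. The second line of (2) is the sum of the brackets in (3) for $\mu=1$ at $p=\beta$ and at $p=q$. Therefore $I_r(\delta)\le2I_h(\delta)$ for $0<\delta<1/2$. Equality holds exactly when $\beta=\delta$, that is, when $\delta\ge(3-\sqrt5)/2$.

## 6 Conclusion

The capacity bound of Lu and Revesz follows from the fact that probabilities sum to 1. Their constant $\beta$ is the bias of a coin, chosen so that the weight of the stored pattern can be dropped from the estimate. For $0<\delta<1/2$ the rate $I_r(\delta)$ is achievable but not optimal, and the exact threshold for uniform random patterns is $I_a(2\delta)$.

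We have not treated inputs in which 0's also turn into 1's. It would be interesting to know whether a similar experiment gives an equally short bound for the imperfect matching rule proposed in [6].

## References

[1] Chou, P. A. The Capacity of the Kanerva Associative Memory, *IEEE Trans. Info. Theory*, **35**(2), 281–298, (1989).

[2] Cover, T. M. and Thomas, J. A. *Elements of Information Theory*, (John Wiley and Sons, 1991).

[3] Duffy, K. R., Li, J. and Médard, M. Capacity-achieving Guessing Random Additive Noise Decoding (GRAND), arXiv:1802.07010, (2018).

[4] Gripon, V. and Rabbat, M. Maximum Likelihood Associative Memories, arXiv:1301.6917, (2013).

[5] Lomnitz, Y. and Feder, M. A Simpler Derivation of the Coding Theorem, arXiv:1205.1389, (2012).

[6] Lu, K-L. and Revesz, P. Z. The Capacity of Matcher Neural Networks, University of Nebraska–Lincoln, https://cse.unl.edu/~revesz/papers/ANNIE95.pdf. Abstract in *Proc. Artificial Neural Networks in Engineering*, (1995).

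[7] Polyanskii, N. and Zhang, Y. Codes for the Z-channel, arXiv:2105.01427, (2021).

[8] Revesz, P. Z. Matcher Neural Networks, *1st International Joint Conference on Neural Networks*, vol. 1, 767–772, (1989).

[9] Shannon, C. E. Certain Results in Coding Theory for Noisy Channels, *Information and Control*, **1**, 6–25, (1957).

## A Appendix

**Proof of Theorems 3.2 and 5.1.** We use the standard estimate (see [2])

$$\frac{2^{m h_2(k/m)}}{m+1}\le\binom mk\le\sum_{i=0}^k\binom mi\le2^{m h_2(k/m)}\qquad(m\ge1,\ 0\le k\le m/2). \tag{5}$$

To check it, toss $m$ coins of bias $k/m$. Each outcome with at most $k$ heads has probability at least $2^{-mh_2(k/m)}$, which gives the upper bound. Each outcome with exactly $k$ heads has exactly that probability, and $k$ is the most likely of the $m+1$ possible counts, which gives the lower bound.

Condition on $X_1$ and $X$, and let $k=h(X_1,X)$. For the MNN, call a vector *eligible* if it matches $X$, and put $m=n-v(X_1)+k$ and $\mu=\frac12+\delta$. For the HNN, call every vector eligible, and put $m=n$ and $\mu=1$. In both cases exactly $\binom mi$ eligible vectors lie at Hamming distance $i$ from $X$.

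Recall succeeds if none of $X_2,\dots,X_{M_n}$ is an eligible vector within distance $k$ of $X$. It fails if one of them is an eligible vector at distance $k-1$. Under the conditioning, these patterns are still independent and uniform. Writing

$$p_+=2^{-n}\sum_{i=0}^{k}\binom mi,\qquad p_-=2^{-n}\binom m{k-1},$$

with $p_-=0$ when $k=0$, we obtain

$$P(Y\ne X_1\mid X_1,X)\le M_np_+,\qquad P(Y=X_1\mid X_1,X)\le e^{-(M_n-1)p_-}. \tag{6}$$

By the level assumption and the law of large numbers, $k/n\to\delta$ and $m/n\to\mu$ in probability. Since $0<\delta<\mu/2$, we have $1\le k\le m/2$ with probability tending to 1. By (5) and the continuity of $h_2$, both $-\frac1n\log p_+$ and $-\frac1n\log p_-$ tend in probability to $J(\mu)$. This limit is positive, because $J(\mu)\ge J(1)>0$.

If $\limsup\frac1n\log M_n<J(\mu)$, the first bound in (6) tends to 0 in probability. If $\liminf\frac1n\log M_n>J(\mu)$, the second does. Conditional probabilities lie in $[0,1]$, so in each case the corresponding unconditional probability tends to 0. The threshold is therefore $J(\mu)$, which by (4) equals $I_a(2\delta)$ for the MNN and $I_h(\delta)$ for the HNN.

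The argument also applies along any subsequence. So if only $\limsup\frac1n\log M_n>J(\mu)$ is assumed, the error probability tends to 1 along a subsequence. □
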